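# When parity and committee trees reach the Shannon bound in lossy compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossy compression of unbiased Boolean messages by tree-like perceptrons with $N$ binary weights, $K$ sign units, Gaussian input vectors and optimal encoding. For $K=o(N)$ we determine rigorously when the rate-distortion function is attained. A committee tree misses it at every distortion $0<D<1/2$, by a gap uniform in $K$. A parity tree with $K=2$ attains it if and only if $D\le D_*\approx0.126$, which corrects the replica symmetric prediction of Mimura and Okada. A parity tree with $K\ge3$ always attains it. For $K\ge3$ we also obtain finite-length results. Once $K-1$ redundant bits are removed, and at rates bounded away from 0 and 1, the expected number of wrongly reproduced bits is within a constant of that of the best code. This requires only two weights per hidden unit. If in addition $K=o(N)$, the number of codewords at the critical distortion has a Poisson limit.

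## I. INTRODUCTION

Statistical mechanics has supplied information theory with many codes and with precise predictions of their performance. In lossy compression, the first question about a code is whether it reaches Shannon's rate-distortion function [1]. The second is how quickly it does so. For the best codes, the excess distortion at message length $M$ is of order $(\ln M)/M$, with a known coefficient [2,3].

Several structured codes are proved to reach the rate-distortion function, among them compound low-density codes [4] and polar codes [5]. For decoders built from perceptrons, the evidence has come from the replica method. Hosaka, Kabashima and Nishimori [6] treated a nonmonotonic perceptron. Mimura and Okada [7] treated trees of sign units. Their replica symmetric calculation indicates that committee trees miss the Shannon bound and that parity trees with $K\ge2$ hidden units reach it. For $K=2$ they found an Almeida–Thouless (AT) instability at $D\gtrsim0.126$, but did not determine its effect on the distortion. Cousseau et al. [8] extended the calculation to nonmonotonic units and biased messages. The related storage problem for the symmetric perceptron has a detailed rigorous theory [9–11]. We know of no earlier proof of the lossy compression predictions of [7].

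We settle which trees in [7] attain the Shannon bound when $K=o(N)$. The AT point turns out to be the exact boundary for the parity tree with $K=2$. For $K\ge3$ we go beyond the infinite-length limit: we prove optimality up to a bounded number of errors, without the assumption $K\ll N$. Under that assumption we also find the limiting distribution of the number of good codewords.

## II. LOSSY COMPRESSION

The message $y$ is uniform on $\{\pm1\}^M$. A code with $B$ bits is a list of $2^B$ reproductions in $\{\pm1\}^M$. The optimal encoder chooses one nearest to $y$, and $d_{\min}$ denotes its Hamming distance from $y$. The rate-distortion function is

$$
R(D)=1-h_2(D)=\frac{I(m)}{\ln2},\qquad m=1-2D,
$$

where $h_2$ is the binary entropy and

$$
I(q)=\frac{1+q}2\ln(1+q)+\frac{1-q}2\ln(1-q)=\sum_{j\ge1}\frac{q^{2j}}{2j(2j-1)}.
$$

For $0\le k\le M$, put

$$
p_k=2^{-M}\sum_{j\le k}\binom Mj,\qquad \lambda_k=2^Bp_k .
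$$

By the union bound, every code with $B$ bits satisfies

$$
\mathbb P(d_{\min}\le k)\le\lambda_k. \tag{1}
$$

We will use two binomial estimates:

$$
p_{k-1}\le\frac{k}{M-k+1}\,p_k,\qquad p_k\asymp M^{-1/2}\,2^{-MR(k/M)}. \tag{2}
$$

The first follows by comparing the sums term by term. The second follows from the first and Stirling's formula, uniformly for $k/M$ in a compact subset of $(0,1/2)$.

## III. COMPRESSION USING MULTILAYER PERCEPTRONS

We use the model of [7]. Let $N=Kn$. A codeword $s=(s_1,\dots,s_K)$ consists of $K$ blocks in $\{\pm1\}^n$. The decoder is specified by independent standard Gaussian vectors $x_l^\mu\in\mathbb R^n$, for $l\le K$ and $\mu\le M$. The *committee tree* and the *parity tree* output, respectively,

$$
\hat y^\mu(s)=\operatorname{sgn}\Big(\sum_{l=1}^K\operatorname{sgn}(s_l\cdot x_l^\mu)\Big),\qquad
\hat y^\mu(s)=\prod_{l=1}^K\operatorname{sgn}(s_l\cdot x_l^\mu),
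$$

with $\operatorname{sgn}0=1$. They coincide for $K=1$. Let $d(s)$ be the Hamming distance between $y$ and $\hat y(s)$, so that $d_{\min}=\min_sd(s)$. Probabilities refer to both the message and the input vectors.

Set $\xi^\mu(s)=y^\mu\hat y^\mu(s)$. For fixed $s$, the vector $\xi(s)$ is uniform and independent of the input vectors. The pairs $(x^\mu,y^\mu)$ are independent, and changing one of them changes $d_{\min}$ by at most one. The bounded differences inequality therefore gives

$$
\mathbb P\big(|d_{\min}-\mathbb Ed_{\min}|\ge z\big)\le2e^{-2z^2/M}. \tag{3}
$$

As observed in [7], reversing an even number of blocks leaves the output of a parity tree unchanged, almost surely. We may thus restrict its codewords to the set $\mathcal C$ on which the first entries of $s_2,\dots,s_K$ equal $+1$. The parity tree is then a code with

$$
B=N-K+1
$$

bits, and we use this value in $\lambda_k$. Let $Z_k$ be the number of $s\in\mathcal C$ with $d(s)\le k$. Then $\mathbb EZ_k=\lambda_k$.

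## IV. ANALYTICAL EVALUATION

The ratio $I(m)/m^2$ increases from $1/2$ to $\ln 2$ on $(0,1)$. Hence the equation

$$
R(D_*)=\frac8{\pi^2}(1-2D_*)^2
$$

has a unique root $D_*\approx0.126$ in $(0,1/2)$, and $D\le D_*$ is equivalent to $R(D)\ge8m^2/\pi^2$. The right-hand side is the AT line of [7].

**Theorem 1.** *Fix $0<D<1/2$. Let $M\to\infty$ with $N/M\to R(D)$ and $K=o(N)$.*

*(a) For the committee tree, there are $\varepsilon,c>0$, depending only on $D$, such that for all large $M$*

$$
\mathbb P\big(d_{\min}\le(D+\varepsilon)M\big)\le e^{-cM}. \tag{4}
$$

*(b) The same conclusion holds for the parity tree with $K=2$ if $D>D_*$.*

*(c) For the parity tree with $K\ge3$, or with $K=2$ and $D\le D_*$, we have $d_{\min}/M\to D$ in probability and in mean.*

**Theorem 2.** *There is an absolute constant $C$ such that every parity tree with $K\ge3$ and $n\ge2$ satisfies, for all $M$ and $0\le k\le M$,*

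$$
1-\lambda_k\le\mathbb P(d_{\min}>k)\le\frac1{\lambda_k}+\frac CN. \tag{5}
$$

*Suppose also that $B/M$ stays in a compact subset of $(0,1)$, and define $D_M<1/2$ by $R(D_M)=B/M$. Then, uniformly in $K$,*

$$
\mathbb Ed_{\min}=MD_M+\frac{\ln M}{2\ln[(1-D_M)/D_M]}+O(1). \tag{6}
$$

*This exceeds the minimum of $\mathbb Ed_{\min}$ over all codes with $B$ bits by $O(1)$.*

Both negative statements in Theorem 1 come from a truncated first moment. We show that a good codeword would force an unlikely event.

**Lemma 1.** *Let $N/M\to R(D)$. Suppose there are $c_1,\eta>0$ and events $\mathcal T$ such that, for large $M$,*

$$
\mathbb P(\mathcal T)\le e^{-c_1M},\qquad \mathbb P(\mathcal T^c\mid\xi(s)=\xi)\le e^{-c_1M}
$$

*for every $s$ and every $\xi$ with $\sum_\mu\xi^\mu\ge(m-\eta)M$. Then (4) holds with constants depending only on $D,c_1,\eta$.*

*Proof.* For $2\varepsilon<\min(\eta,m)$, the union and Chernoff bounds show that the probability in (4) is at most

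$$
e^{-c_1M}+2^Ne^{-MI(m-2\varepsilon)}e^{-c_1M}.
$$

Since $2^N=e^{MI(m)+o(M)}$, it suffices to choose $\varepsilon$ with $I(m)-I(m-2\varepsilon)<c_1/2$. ∎

### A. Lossy compression using a committee tree

*Proof of Theorem 1(a).* The vector $h=M^{-1/2}\sum_\mu y^\mu x^\mu$ is standard Gaussian in $\mathbb R^N$. Thus the event

$$
\mathcal T=\{\|h\|^2\ge N+m^2M/20\}
$$

has exponentially small probability.

Fix $s$. Put $u_l^\mu=s_l\cdot x_l^\mu/\sqrt n$ and $z^\mu=K^{-1/2}\sum_lu_l^\mu$. Let $S$ be a sum of $K$ independent uniform signs. Since $\mathbb ES^2=K$ and $\mathbb ES^4\le3K^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{K/3}$. The signs and absolute values of the $u_l^\mu$ are independent, so

$$
\mathbb E[\hat y^\mu(s)z^\mu]=\sqrt{\frac2{\pi K}}\;\mathbb E|S|\ge\sqrt{\frac2{3\pi}} .
$$

Condition on $\xi(s)=\xi$, where $\sum_\mu\xi^\mu\ge0.9\,mM$. The component of $h$ along $s$ is $M^{-1/2}\sum_\mu\xi^\mu\hat y^\mu(s)z^\mu$, and its mean exceeds $0.41\,m\sqrt M$. The summands are independent, and their absolute values are those of standard Gaussians. By the sub-Gaussian Hoeffding inequality, this component is at least $m\sqrt M/3$, except with exponentially small probability.

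Under the same conditioning, $y$ is a function of the $u_l^\mu$. The projection of $h$ orthogonal to the $K$ block directions $s_l$ is therefore still standard Gaussian, in dimension $N-K$. As $K=o(M)$, its squared norm is at least $N-m^2M/20$, again except with exponentially small probability.

These two bounds imply $\mathcal T$, because $1/9-1/20>1/20$. All exponential rates depend only on $D$, and Lemma 1 applies. ∎

### B. Pairs of codewords in a parity tree

For two codewords $s,s'$, define

$$
q_l=\frac{s_l\cdot s_l'}n,\qquad r_l=\frac2\pi\arcsin q_l,\qquad \rho=\prod_{l=1}^Kr_l .
$$

By the arcsine formula for Gaussian signs, the pairs $(\xi^\mu(s),\xi^\mu(s'))$ are independent pairs of uniform signs with correlation $\rho$. Expanding the indicator of the Hamming ball in the Fourier–Walsh basis gives

$$
\Gamma(\rho):=\frac{\mathbb P(d(s)\le k,\ d(s')\le k)}{p_k^2}=\sum_{j\ge0}W_j\rho^j. \tag{7}
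$$

Here $p_k^2W_j$ is the sum of the squared coefficients of degree $j$. In particular $W_j\ge0$ and $W_0=1$.

Write $\mathbb E_q$ for the average over independent uniform $s,s'\in\{\pm1\}^N$. Under it the $q_l$ are independent and symmetric, and a value $q$ has probability at most $e^{-nI(q)}$. Reversing an even number of blocks preserves $\rho$ and each $|q_l|$. These quantities therefore have the same law when $s,s'$ are drawn from $\mathcal C$, and

$$
\mathbb EZ_k^2=\lambda_k^2\,\mathbb E_q\Gamma(\rho). \tag{8}
$$

We introduce

$$
w(x)=\frac x{1+x},\qquad G(r)=\frac{I(\sin(\pi r/2))}{\ln2},\qquad \alpha_*=\frac{\pi^2}{8\ln2}\in\Big(\frac74,2\Big).
$$

The function $u\mapsto w(e^u)$ is convex for $u\le0$. Hence, for increasing convex $\phi$ on $[0,1/2]$ and $r_1,\dots,r_K\in[0,1]$,

$$
\phi\Big(w\Big(\prod_lr_l\Big)\Big)\le\frac1K\sum_l\phi\big(w(r_l^K)\big). \tag{9}
$$

The next lemma, proved in Appendix A, bounds the entropy cost $G$ of an overlap.

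**Lemma 2.** *For $0\le r\le1$,*

$$
G(r)\ \ge\ \alpha_*r^2-(\alpha_*-1)r^4\ \ge\ 2w(r^3)+\tfrac14r^2(1-r).
$$

### C. Lossy compression using a parity tree with $K\ge3$

Set $L=(N-K)\ln2$ and $x_0=10^{-3}$. The following estimates are proved in Appendix B.

**Lemma 3.** *Let $K\ge3$ and $n\ge2$. With an absolute constant $C$:*

*(i) if $|\rho|\le x_0$, then $2Lw(|\rho|)\le\frac n7\sum_lq_l^2$;*

*(ii) $\mathbb E_q\big[e^{2Lw(|\rho|)};\ x_0<|\rho|<1\big]\le CN^{-3}$;*

*(iii) $\mathbb E_q\big[\rho^2e^{2Lw(|\rho|)};\ |\rho|<1\big]\le CN^{-3}$.*

*Proof of Theorem 2.* We use the small-set expansion theorem [12, Ch. 9]. It states that if $A\subset\{\pm1\}^M$ has density $p$, and $\xi,\xi'$ are uniform strings with independent coordinate pairs of correlation $x\in[0,1]$, then $\mathbb P(\xi,\xi'\in A)\le p^{2/(1+x)}$.

Since $\ln(1/p_k)=L+\ln(2/\lambda_k)$ and $2w\le1$, this gives

$$
\Gamma(x)\le C_0e^{2Lw(x)}\quad(0\le x\le1),\qquad C_0=\max(1,2/\lambda_k). \tag{10}
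$$

The law of $\rho$ is symmetric, so only the even part of (7) contributes to its average over $|\rho|<1$. The sum $\sum_{j\ge1}W_{2j}\rho^{2j}$ is at most $N^2\rho^2\Gamma(1/N)$ when $|\rho|\le1/N$, and at most $\Gamma(|\rho|)$ otherwise. In both cases it is at most $e^2C_0N^2\rho^2e^{2Lw(|\rho|)}$. Lemma 3(iii) yields

$$
\mathbb E_q[\Gamma(\rho)-1;\ |\rho|<1]=\mathbb E_q\Big[\sum_{j\ge1}W_{2j}\rho^{2j};\ |\rho|<1\Big]\le\frac{e^2CC_0}N. \tag{11}
$$

The value $\rho=1$ has probability $2^{-B}$, and $\Gamma(1)=1/p_k$. Also $\Gamma(-1)=\max(0,2p_k-1)/p_k^2\le1$. For $\lambda_k\ge1$, equation (8) now gives

$$
\frac{\operatorname{Var}Z_k}{\lambda_k^2}\le\frac1{\lambda_k}+\frac{2e^2C}N .
$$

Chebyshev's inequality proves the upper bound in (5), which is trivial for $\lambda_k<1$. The lower bound is (1).

For the mean, let $k_0$ be the least $k$ with $\lambda_k\ge1$. By (2), $k_0$ equals the right-hand side of (6). Moreover $\lambda_{k-1}\le\vartheta\lambda_k$ for all $k\le k_0+M^{2/3}$, with a fixed $\vartheta<1$, once $M$ is large. By (1), every code with $B$ bits therefore satisfies

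$$
\mathbb Ed_{\min}\ge k_0-\sum_{k<k_0}\lambda_k=k_0-O(1).
$$

For the parity tree, (5) shows that a median of $d_{\min}$ is at most $k_0+O(1)$. Then (3) gives $\mathbb P(d_{\min}>k_0+M^{2/3})\le e^{-cM^{1/3}}$ for some $c>0$. Summing (5) over the remaining values of $k$,

$$
\mathbb E(d_{\min}-k_0)_+\le\sum_{j\ge0}\vartheta^j+O(M^{2/3}/N)+Me^{-cM^{1/3}}=O(1).\qquad∎
$$

If $K=o(N)$ and $N/M\to R(D)$, then $B/M\to R(D)$. Equations (3) and (6) thus prove Theorem 1(c) for $K\ge3$.

### D. Lossy compression using a parity tree with $K=2$

#### 1. The case $D\le D_*$

The bound (10) is too weak near $\rho=0$ to reach $D_*$. We replace it with the Chernoff exponent

$$
\psi(\rho)=2I(m)+\min_{\beta\ge0}\big[\ln(\cosh^2\beta+\rho\sinh^2\beta)-2\beta m\big],\qquad0\le\rho\le1 .
$$

Appendix A proves the following inequality.

**Lemma 4.** *If $0<D\le D_*$, then $\psi(r_1r_2)\le\frac12I(m)\,[G(r_1)+G(r_2)]$ for all $r_1,r_2\in[0,1]$.*

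*Proof of Theorem 1(c) for $K=2$.* We combine the second moment with concentration, as in [4]. Take $k=\lfloor DM\rfloor$. Two uniform signs with correlation $\rho$ satisfy $\mathbb Ee^{\beta(\xi+\xi')}=\cosh^2\beta+\rho\sinh^2\beta$. Chernoff's inequality and (2) give $\Gamma(\rho)\le e^{M\psi(|\rho|)+o(M)}$, uniformly in $\rho$.

Since $MI(m)/2=n\ln2+o(M)$, Lemma 4 implies

$$
\Gamma(\rho)\le e^{nI(q_1)+nI(q_2)+o(M)}.
$$

There are $(n+1)^2$ pairs of overlaps, so $\mathbb E_q\Gamma(\rho)\le e^{o(M)}$. By (8) and the Cauchy–Schwarz inequality, $\mathbb P(d_{\min}\le DM)\ge e^{-o(M)}$. This and (3) force $\mathbb Ed_{\min}\le DM+o(M)$. The matching lower bound follows from (1), and convergence in probability follows from (3). ∎

#### 2. The case $D>D_*$

Put $t=\sqrt{R(D)/2}$ and $\nu=2m/\pi$. The condition $D>D_*$ is exactly $\nu>t$.

Let $X_1$ have rows $x_1^\mu$ and let $X_2$ have rows $y^\mu x_2^\mu$. These are independent standard Gaussian $M\times n$ matrices. A codeword with distortion $D$ typically creates a correlation $\nu$ between $X_1s_1$ and $X_2s_2$. For jointly Gaussian data, $\nu=t$ is the threshold for detecting such a correlation [13]. Our conditional law is not Gaussian, and we need exponentially small errors. We obtain them with the statistic

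$$
T=\max_{\|a\|=\|b\|=1}\big(\|X_1a+X_2b\|-\|X_1a-X_2b\|\big).
$$

The two estimates below are proved in Appendix C.

**Lemma 5.** $\mathbb ET\le2\sqrt N+3$.

**Lemma 6.** *Let $D>D_*$ and $N/M\to R(D)$. There are $\sigma,\eta,c_1>0$, depending only on $D$, such that for large $M$, every $s$, and every $\xi$ with $\sum_\mu\xi^\mu\ge(m-\eta)M$,*

$$
\mathbb P\big(T\le\sqrt{2M}\,(2t+\sigma)\ \big|\ \xi(s)=\xi\big)\le e^{-c_1M}.
$$

*Proof of Theorem 1(b).* The function $T$ is $2\sqrt2$-Lipschitz in the entries of $(X_1,X_2)$. Lemma 5 gives $\mathbb ET\le\sqrt{2M}(2t+o(1))$. By Gaussian concentration, the event $\mathcal T=\{T>\sqrt{2M}(2t+\sigma)\}$ has exponentially small probability. Lemmas 6 and 1 complete the proof. ∎

## V. DISTRIBUTION OF CODEWORDS

Mimura and Okada associate optimal performance with vanishing overlap between codewords. For $K\ge3$ we prove that the overlaps vanish for all pairs at the critical distortion. We also show that $Z_k$ has the same limit as for a code of $2^B$ independent uniform reproductions.

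**Theorem 3.** *Consider parity trees with $K\ge3$ and $M,n\to\infty$. Suppose that $k/M\to D\in[0,1/2)$ and $\lambda_k\to\lambda\in(0,\infty)$. Then $Z_k$ converges in distribution to a Poisson variable of mean $\lambda$. In particular,*

$$
\mathbb P(d_{\min}>k)\to e^{-\lambda}.
$$

*For each $\delta>0$, with probability tending to one, any two distinct codewords counted by $Z_k$ satisfy $K^{-1}\sum_lq_l^2\le\delta$.*

*Proof.* We adapt an idea of Sah and Sawhney [11]: the last few constraints act almost independently on a nearly orthogonal set of candidates.

Fix an integer $H$. Let $\mathcal F$ be generated by the first $M-H$ pairs $(x^\mu,y^\mu)$, and let $d'(s)$ count the errors among them. Call $s\in\mathcal C$ a *candidate* if $d'(s)\le k$. The expected number $\lambda'$ of candidates lies between $\lambda_k$ and $2^H\lambda_k$. Set

$$
\pi_s=\mathbb P(d(s)\le k\mid\mathcal F),\qquad\Lambda=\sum_{s\in\mathcal C}\pi_s .
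$$

*Step 1: overlaps.* Distinct elements of $\mathcal C$ with $|\rho|=1$ have opposite outputs. They cannot both be candidates when $M$ is large. Apply (10) with $M-H$ in place of $M$, and then Lemma 3(i) and (ii). The expected number of pairs of distinct candidates with $\sum_lq_l^2>K\delta$ is at most a constant times

$$
N^{-3}+e^{-N\delta/7}\big(\mathbb E_qe^{2nq_1^2/7}\big)^K\le N^{-3}+e^{-N\delta/7}\,2^K .
$$

The last inequality holds because the even moments of $\sqrt n\,q_1$ are at most those of a standard Gaussian. The bound tends to zero since $n\to\infty$. This proves the assertion about overlaps.

*Step 2: the last $H$ bits.* Suppose there are at most $J$ candidates and every pair satisfies $\sum_lq_l^2\le K\delta$. By averaging over $l$, there is one block in which every pair satisfies $q_l^2\le J^2\delta$.

On a new input, the vector of the candidates' hidden signs in that block tends to the uniform law as $\delta\to0$ with $J$ fixed. Multiplication by the independent signs from the other blocks and from $y^\mu$ preserves this property.

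The number of candidates is bounded in probability, and $H$ is fixed. Hence the conditional law of $Z_k$ given $\mathcal F$ differs by $o(1)$, in expected total variation, from that of a sum of independent Bernoulli variables with means $\pi_s$. By Le Cam's inequality, the latter law is within $\sum_s\pi_s^2$ of the Poisson law of mean $\Lambda$.

*Step 3: individual probabilities.* For any fixed codeword $s_0$,

$$
\mathbb E\sum_s\pi_s^2=\lambda_k\,\mathbb E[\pi_{s_0}\mid d(s_0)\le k].
$$

Conditionally on $d(s_0)\le k$, the difference $k-d(s_0)$ has a geometric tail, by (2). Given $d(s_0)$, the number of errors in the last $H$ bits is hypergeometric, with mean at most $Hk/M$ and variance at most $H/4$. Thus, for large $M$,

$$
k-d'(s_0)\le\tfrac12(D+\tfrac12)H
$$

with conditional probability $1-O(1/H)$. On this event $\pi_{s_0}$ is exponentially small in $H$. Consequently $\limsup_M\mathbb E\sum_s\pi_s^2=O(1/H)$.

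*Step 4: the total intensity.* We have $\mathbb E\Lambda=\lambda_k$. Passing from the indicator of the Hamming ball to $\pi_s$ deletes the Fourier coefficients that involve the last $H$ coordinates. Each $W_j$ can only decrease. By (11), pairs with $|\rho|<1$ contribute $O(1/N)$ to $\operatorname{Var}\Lambda$. Pairs with $\rho=-1$ have $\pi_s\pi_{s'}=0$ and contribute negatively. Therefore

$$
\operatorname{Var}\Lambda\le\mathbb E\sum_s\pi_s^2+O(1/N).
$$

Poisson laws with means $\Lambda$ and $\lambda$ are within $|\Lambda-\lambda|$ in total variation. By Steps 2–4, the distance between the law of $Z_k$ and the Poisson law of mean $\lambda$ has upper limit $O(H^{-1/2})$. Let $H\to\infty$. ∎

## VI. CONCLUSION

For unbiased messages, $0<D<1/2$ and $K=o(N)$, the trees of [7] reach the Shannon bound in exactly two cases: parity trees with $K\ge3$, and parity trees with $K=2$ at $D\le D_*$. Beyond $D_*$, the two-unit tree loses a positive fraction of the bits relative to the bound. With three or more hidden units, the parity tree is within a bounded expected number of errors of the best code.

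We have not determined the limiting distortion where the bound is missed, or the finite-length correction for $K=2$. The results concern optimal encoding and do not provide an efficient encoder.

## APPENDIX A: SCALAR INEQUALITIES

### 1. Proof of Lemma 2

For $0\le\theta<\pi/2$, let $f(\theta)=I(\sin\theta)$ and $\kappa(\theta)=\sin\theta\,\operatorname{artanh}(\sin\theta)$. Differentiation gives

$$
f''=1-\kappa,\qquad\kappa''+\kappa=2+\tan^2\theta,
$$

and $f,f',\kappa,\kappa'$ all vanish at zero. Solving the second equation for $\kappa-\theta^2$ yields

$$
\frac{\kappa(\theta)}{\theta^2}=1+\int_0^1\sin\big(\theta(1-v)\big)\,\frac{\tan^2(\theta v)-\theta^2v^2}{\theta}\,dv .
$$

The Taylor series of $\tan^2z-z^2$ has nonnegative coefficients and starts at $z^4$. Both factors in the integrand are therefore nonnegative and nondecreasing in $\theta$. So $\kappa(\theta)/\theta^2$ is nondecreasing, and so is

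$$
\frac{\theta^2/2-f(\theta)}{\theta^4}=\int_0^1(1-v)v^2\,\frac{\kappa(\theta v)}{(\theta v)^2}\,dv .
$$

Compare $\theta=\pi r/2$ with $\theta\uparrow\pi/2$, where $f\to\ln2$. We obtain

$$
f(\pi r/2)\ge\frac{\pi^2}8r^2-\Big(\frac{\pi^2}8-\ln2\Big)r^4,
$$

which is the first inequality. For the second, use $\alpha_*>7/4$ and

$$
\frac{7r^2-3r^4}4-\frac{2r^3}{1+r^3}=\frac{r^2(1-r)(7-r-4r^2+3r^3+3r^4)}{4(1+r^3)}\ge\frac{r^2(1-r)}4.\qquad∎
$$

### 2. Proof of Lemma 4

Direct minimization gives $\psi(0)=0$ and $\psi(1)=I(m)$. The minimizer $\beta$ is unique, and $\tau=\tanh\beta$ satisfies $(1+\rho)\tau=m(1+\rho\tau^2)$.

Write $w=w(\rho)$ and $g=1+\rho\tau^2<2$. Then $g=1+m^2w(1-w)g^2$, so

$$
g=\mathsf C\big(m^2w(1-w)\big),\qquad\mathsf C(z)=\frac2{1+\sqrt{1-4z}}=1+z+2z^2+\cdots .
$$

This is the generating function of the Catalan numbers, whose coefficients are positive. Differentiating at the minimizer gives $d\psi/d\rho=\tau^2/(1+\rho\tau^2)$, or equivalently $d\psi/dw=m^2g$. Hence

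$$
\psi(\rho)=m^2w+m^2\int_0^w\big[\mathsf C(m^2x(1-x))-1\big]\,dx .
$$

At $w=1/2$ the last term equals $I(m)-m^2/2$. Its integrand is $x(1-x)$ times a nondecreasing function on $[0,1/2]$. The fraction of the integral accumulated up to $w$ is therefore at most $12\int_0^wx(1-x)\,dx=6w^2-4w^3$. With $\alpha=m^2/I(m)$, this proves

$$
\frac{\psi(\rho)}{I(m)}\le\phi_\alpha(w):=\alpha w+\Big(1-\frac\alpha2\Big)(6w^2-4w^3).
$$

The hypothesis $D\le D_*$ means $\alpha\le\alpha_*$. Since $\partial_\alpha\phi_\alpha=w(1-w)(1-2w)\ge0$, we may replace $\alpha$ by $\alpha_*$.

The function $\phi_{\alpha_*}$ is increasing and convex on $[0,1/2]$. By (9), it remains to show that $\phi_{\alpha_*}(w(r^2))\le G(r)$. This follows from Lemma 2 and the identity

$$
\alpha_*\rho-(\alpha_*-1)\rho^2-\phi_{\alpha_*}(w(\rho))
=\frac{\rho^2(1-\rho)}{2(1+\rho)}\Big[\alpha_*-(2-\alpha_*)\frac{5+4\rho+\rho^2}{(1+\rho)^2}\Big],
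$$

in which the bracket is at least $6\alpha_*-10>0$. ∎

## APPENDIX B: SUMMATION OVER OVERLAPS

We prove Lemma 3.

*Part (i).* We have $|r_l|\le|q_l|$, so $|\rho|^{2/K}\le K^{-1}\sum_lq_l^2$. If $|\rho|\le x_0$ and $K\ge3$, then also $|\rho|^{1-2/K}\le1/10$. Thus

$$
2Lw(|\rho|)\le2N|\rho|\ln2\le\frac n7\sum_lq_l^2 .
$$

*Part (ii).* If $|q_l|=1-2i/n$ with $1\le i\le n/2$, then

$$
|r_l|=1-\frac4\pi\arcsin\sqrt{i/n}\le1-\sqrt{i/n}. \tag{B1}
$$

Let $c_0=(1-2w(x_0))/\ln(1/x_0)$ and $K_0=12/c_0$.

First suppose $3\le K<K_0$. By (9) and Lemma 2,

$$
2Lw(|\rho|)\le n\ln2\sum_l2w(|r_l|^3)\le\sum_lnI(q_l)-\frac{n\ln2}4\sum_lr_l^2(1-|r_l|).
$$

If $x_0<|\rho|<1$, every $|r_l|$ exceeds $x_0$. By (B1), at least one of them is at most $1-n^{-1/2}$. The expectation in (ii) is therefore at most

$$
(n+1)^K\,2^{-x_0^2\sqrt n/4}\le CN^{-3}.
$$

Now suppose $K\ge K_0$. Convexity of $w(e^u)$ gives $2w(x)\le1+c_0\ln x$ on $[x_0,1]$. Since $e^L=2^{K(n-1)}$, the expectation is at most

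$$
e^L\,\mathbb E_q\big[|\rho|^{c_0L};\ |\rho|<1\big]=(1+\Delta)^K-1,\qquad
\Delta=2^{n-1}\,\mathbb E_q\big[|r_1|^{c_0L};\ |r_1|<1\big].
$$

We have $L\ge N/3$ and $\binom ni\le(en/i)^i\le e^{2\sqrt{in}}$. Together with (B1), these give

$$
\Delta\le\sum_{1\le i\le n/2}e^{-(c_0K/3-2)\sqrt{in}}\le ne^{-c_0K\sqrt n/6}.
$$

Hence $K\Delta\le Ne^{-c_0\sqrt N/6}$, and $(1+\Delta)^K-1\le e^{K\Delta}-1\le CN^{-3}$.

*Part (iii).* By (ii), only $|\rho|\le x_0$ remains. Using (i), and comparing the even moments of $\sqrt n\,q_1$ with Gaussian moments, we bound its contribution by

$$
\big(\mathbb E_q[q_1^2e^{nq_1^2/7}]\big)^K\le\Big(\frac{(1-2/7)^{-3/2}}n\Big)^K\le\Big(\frac{1.7}n\Big)^K .
$$

Finally, $N^3(1.7/n)^K\le1.7^3K^3(0.85)^{K-3}$ is bounded for $K\ge3$ and $n\ge2$. ∎

## APPENDIX C: THE ALMEIDA–THOULESS UNSTABLE REGION

### 1. Proof of Lemma 5

We use Gordon's comparison theorem [14] in the following form. Let $U_{ij}$ and $V_{ij}$ be centered Gaussian arrays with $\mathbb EU_{ij}U_{i'j'}\ge\mathbb EV_{ij}V_{i'j'}$, and with equality whenever $i=i'$. Then

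$$
\mathbb E\max_i\min_jU_{ij}\le\mathbb E\max_i\min_jV_{ij}.
$$

By approximation, this applies to continuous processes on compact index sets.

Take $i=(a,b,\omega)$ and $j=z$, where $\omega,z$ are unit vectors in $\mathbb R^M$, and write $f_\pm=\omega\pm z$. Then

$$
T=\max_{a,b,\omega}\min_z\,(f_+\cdot X_1a+f_-\cdot X_2b),\qquad\|f_+\|^2+\|f_-\|^2=4 .
$$

With independent standard Gaussians $\zeta\in\mathbb R^2$, $g_1,g_2\in\mathbb R^M$ and $h_1,h_2\in\mathbb R^n$, define

$$
\begin{aligned}
U&=f_+\cdot X_1a+f_-\cdot X_2b+\|f_+\|\zeta_1+\|f_-\|\zeta_2,\\
V&=f_+\cdot g_1+f_-\cdot g_2+\|f_+\|\,a\cdot h_1+\|f_-\|\,b\cdot h_2 .
\end{aligned}
$$

The covariance of $U$ minus that of $V$ is

$$
(1-a\cdot a')\big(\|f_+\|\|f_+'\|-f_+\cdot f_+'\big)+(1-b\cdot b')\big(\|f_-\|\|f_-'\|-f_-\cdot f_-'\big).
$$

It is nonnegative and vanishes when $i=i'$. Furthermore, $\max\min U\ge T-2\|\zeta\|$. Choosing $z$ opposite to $g_1-g_2$ gives

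$$
\max\min V\le\|g_1+g_2\|-\|g_1-g_2\|+2\sqrt{\|h_1\|^2+\|h_2\|^2}.
$$

The first two norms have equal means. Hence $\mathbb ET\le2\sqrt N+2\sqrt2$. ∎

### 2. Proof of Lemma 6

We construct trial vectors by revealing the matrices one direction at a time. This is a two-matrix version of Gaussian bidiagonalization [15].

*Choice of coefficients.* For a unit vector $(\gamma_0,\dots,\gamma_J)$, with $\gamma_{J+1}=0$, put

$$
P_\pm=\sum_{j=0}^J(\gamma_j\pm t\gamma_{j+1})^2\pm\nu(\gamma_0\pm t\gamma_1)^2 .
$$

Take $\gamma_j$ proportional to $x^j$, where $0<x<1$. As $J\to\infty$, the difference $\sqrt{P_+}-\sqrt{P_-}$ tends to

$$
F(x)=(1+tx)\sqrt{1+\nu(1-x^2)}-(1-tx)\sqrt{1-\nu(1-x^2)} .
$$

Now $F(1)=2t$ and $F'(1)=2(t-\nu)<0$. We can therefore fix $x$, $J$ and $\sigma>0$, depending only on $D$, such that

$$
\sqrt{P_+}-\sqrt{P_-}\ge2t+2\sigma. \tag{C1}
$$

*Initial vectors.* Put $a_0=s_1/\sqrt n$, $b_0=s_2/\sqrt n$, $u_0=X_1a_0$ and $v_0=X_2b_0$. Conditioning on $\xi(s)=\xi$ fixes only the signs $\operatorname{sgn}(u_0^\mu v_0^\mu)=\xi^\mu$. The absolute values of the coordinates remain independent half-normal variables, and $\mathbb E|u_0^\mu v_0^\mu|=2/\pi$.

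Fix a small $\delta>0$. By Bernstein's inequality, except with exponentially small probability, $\|u_0\|^2/M$ and $\|v_0\|^2/M$ are within $\delta$ of one, and

$$
\nu':=u_0\cdot v_0/M\ge\nu-\eta-\delta .
$$

Given $u_0$ and $v_0$, the restrictions of $X_1$ to $a_0^\perp$ and of $X_2$ to $b_0^\perp$ are independent standard Gaussian maps.

*Recursion.* Suppose $a_i,b_i,u_i,v_i$ are defined for $i\le j$. Let $(\bar u_i)$ and $(\bar v_i)$ be the Gram–Schmidt orthonormalizations of $(u_i)$ and of $(v_i)$, taken separately.

Write the projection of $X_1^{\mathsf T}\bar v_j$ onto $\{a_0,\dots,a_j\}^\perp$ as $\chi_ja_{j+1}$, with $\chi_j>0$ and $\|a_{j+1}\|=1$. In the same way, write the projection of $X_2^{\mathsf T}\bar u_j$ onto $\{b_0,\dots,b_j\}^\perp$ as $\chi_j'b_{j+1}$. Define $u_{j+1}$ and $v_{j+1}$ by

$$
X_1a_{j+1}=u_{j+1}+\chi_j\bar v_j,\qquad X_2b_{j+1}=v_{j+1}+\chi_j'\bar u_j. \tag{C2}
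$$

Before this step, the only information revealed about $X_1$ is $X_1a_i$ for $i\le j$ and $X_1^{\mathsf T}\bar v_i$ for $i<j$. Each query is linear and is determined by earlier answers. Conditionally on the past, the block of $X_1$ from $\{a_0,\dots,a_j\}^\perp$ to $\{\bar v_0,\dots,\bar v_{j-1}\}^\perp$ is therefore standard Gaussian. It is independent of the corresponding block of $X_2$.

It follows that $\chi_j^2$ is chi-squared with $n-j-1$ degrees of freedom. For $i<j$ we have $\bar v_i\cdot X_1a_{j+1}=0$, because $X_1^{\mathsf T}\bar v_i$ lies in the span of $a_0,\dots,a_{i+1}$. Also $\bar v_j\cdot X_1a_{j+1}=\chi_j$. Hence $u_{j+1}$ is conditionally standard Gaussian on $\{\bar v_0,\dots,\bar v_j\}^\perp$. The symmetric statements hold, independently, for $\chi_j'$ and $v_{j+1}$.

Since $J$ is fixed, Gaussian and chi-squared tail bounds give the following, except with exponentially small probability:

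- All $\chi_j/\sqrt M$ and $\chi_j'/\sqrt M$ with $j<J$ are within $\delta$ of $t$.
- The Gram matrix of the vectors $u_j/\sqrt M$ and $v_j/\sqrt M$, $j\le J$, is entrywise within $\delta$ of the identity, apart from the two entries equal to $\nu'$.

The exponential rates depend only on $D$ and $\delta$. On this event, $\bar u_j=u_j/\sqrt M+O(\delta)$ and $\bar v_j=v_j/\sqrt M+O(\delta)$ in norm.

*Evaluation.* Take the unit vectors $a=\sum_j\gamma_ja_j$ and $b=\sum_j\gamma_jb_j$. By (C2),

$$
X_1a\pm X_2b=\sum_{j=0}^J(\gamma_j\pm t\gamma_{j+1})(u_j\pm v_j)+O(\delta\sqrt M).
$$

Thus $\|X_1a\pm X_2b\|^2/(2M)$ equals $P_\pm$ with $\nu$ replaced by $\nu'$, up to $O(\delta)$. Increasing $\nu'$ increases $P_+$ and decreases $P_-$. Since $\nu'\ge\nu-\eta-\delta$, inequality (C1) gives $T>\sqrt{2M}(2t+\sigma)$ once $\eta$ and $\delta$ are small enough in terms of $D$. ∎
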